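\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\oeps}{o_\varepsilon}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Ramped Neural Noise Asymptotically Maximizes the Robustness of an Associative Memory under Slow Synaptic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurikawa and Kaneko found that neural noise during learning makes an associative memory robust to synaptic perturbations. We determine how far this effect can be pushed in their model, for one memory in an infinite network whose synapses start in equilibrium. The robustness $p_c$ is that of their mean-field theory. We take the adiabatic limit and then a small synaptic turnover rate $\gamma$. We prove that no schedule of neural noise gives $p_c$ above $(1+o(1))/(4\nu\gamma)$, where $\nu\approx1.96$. Constant noise falls far short of this ceiling. The activity fails to reach the target beyond a sharp threshold $D_nD_s=4\tau_J/\pi$, where $D_n$ and $D_s$ are the two noise intensities and $\tau_J$ is the synaptic timescale. The best long-time robustness at constant noise is therefore of order $\sqrt{\ln(1/\gamma)/\gamma}$; for $D_n$ below a fixed constant, this bound assumes that the network holds the target. An explicit noise ramp attains the ceiling, including its constant, by keeping the overlap with the target near $1/2$ during training.
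\end{abstract}

\maketitle

A memory stored in fluctuating synapses must be rewritten as fast as it is erased. An error-correcting rule writes only when the network makes errors, so noise in the neurons can strengthen the memory. It is natural to ask how much strength can be gained in this way, and which use of the noise gains the most.

Training with noise has long been used to enlarge margins and basins of attraction \cite{GSW,WS,Rubin,BV}, and response variability can protect a trained network against corruption of its weights \cite{BS}. The best amount of plasticity under ongoing synaptic change was studied in Ref.~\cite{RO}. In a linear recurrent network trained by gradient descent, Vastola and Rajan found a critical noise, inversely proportional to a small weight decay, above which the optimal solution is trivial \cite{VR}. Our starting point is the work of Kurikawa and Kaneko \cite{KK}, in which a nonlinear network learns from its own noisy activity while its synapses diffuse. Their simulations and adiabatic mean-field (AMF) approximation give a tolerated perturbation $p_c\propto D_n^{1/2}$ for constant neural noise $D_n$. This leaves open where the growth ends and whether constant noise is the best choice.

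Here we answer both questions in the adiabatic limit. We give a ceiling on $p_c$ for all noise schedules, show that constant noise reaches only about its square root, and construct a schedule that attains it. The results are derived from the microscopic equations, without the AMF closure.

We measure time in units of $\tau_J$ and put $\eps=1/\tau_J$. The model of Ref.~\cite{KK} is
\begin{align}
\eps\dot x_i&=-x_i+\phi\Big(\sum_{j\ne i}J_{ij}x_j+\eta_i\Big)+\sqrt{2\eps D_n(t)}\,\zeta_i,\label{eq:x}\\
\dot J_{ij}&=\frac1N(\xi_i-x_i)x_j+\alpha(1-R_i)J_{ij}+\sqrt{2\eps D_s/N}\,\zeta_{ij}\qquad(i\ne j).\label{eq:J}
\end{align}
Here $\phi(h)=\tanh\beta h$, $J_{ii}=0$ and $R_i=\sum_jJ_{ij}^2$. The $\zeta$'s are independent unit white noises, and the input $\eta$ and target $\xi$ consist of independent uniform signs. The stationary squared row norm $R>1$ and the turnover rate $\gamma$ are defined by
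\[
\gamma=\alpha(R-1),\qquad \gamma R=D_s/\tau_J .
\]
We allow $D_n(t)$ to be any bounded, nonnegative Lipschitz function, called a \emph{schedule}. We start from $x(0)=0$ and independent $J_{ij}(0)\sim\mathcal N(0,R/N)$. Reference~\cite{KK} uses variance $1/N$; our choice means that the synapses have equilibrated with their noise before learning begins.

The overlap is $m=N^{-1}\sum_i\xi_ix_i$, and the stability factors are $s_i=\xi_i(\sum_jJ_{ij}\xi_j+\eta_i)$. As $N\to\infty$, $m$ becomes deterministic and the empirical distribution of the $s_i$ converges to the law of a random variable $s$ (Appendix~1). All results refer to this limit. A perturbation $\Delta J_{ij}\sim\mathcal N(0,p^2/N)$ adds $pZ$ to $s$, with $Z$ an independent standard Gaussian. As in the AMF theory of Ref.~\cite{KK}, we set
\[
p_c=\sup\{p\ge0:\ \E\,\phi(s+pZ)\ge0.95\},
\]
with $p_c=0$ if the set is empty. Define $\nu\approx1.96$ and $\nu'\approx0.674$ by $\erf(\nu/\sqrt2)=0.95$ and $\erf(\nu'/\sqrt2)=1/2$. We write $X^+=\max(X,0)$ and
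\[
\Sigma^2=RD_n,\qquad \ell=\ln(1/\gamma),\qquad \I[\psi](t)=\int_0^te^{-\gamma(t-t')}\psi(t')\,dt' .
\]

We first bound what any schedule can achieve.

\begin{theorem}[Ceiling]\label{th:ceiling}
For all $\gamma$ and $\tau_J$, every schedule with $D_n\le D_{\max}$, and all times,
\[
\nu p_c\le\I[m^+(1-m)]+\Delta\le\frac1{4\gamma}+\Delta,\qquad \Delta=\frac12\sqrt{1+R+\eps D_{\max}/\gamma}.
\]
\end{theorem}

\begin{proof}
In Appendix~1, the activity of a neuron times its target sign is written as $y+z$. Here $|y|\le1$, $\E y=m$, and $z$ is centered with $|\E z(t)z(t')|\le D_{\max}e^{-|t-t'|/\eps}$. The stability factor is
\begin{equation}
s=\I[m(1-y)]+\big(b+g_0-\I[mz]\big),\label{eq:s}
\end{equation}
where the uniform sign $b$, the Gaussian $g_0\sim\mathcal N(0,R)$ and $z$ are independent. The bracket is centered with variance at most $4\Delta^2$, so its positive part has mean at most $\Delta$. Since $1-y\ge0$, we get $\E s^+\le\I[m^+(1-m)]+\Delta$.

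We have $\phi(h)=\E\,\mathrm{sgn}(h+\Theta)$ for a logistic variable $\Theta$ of scale $1/(2\beta)$. Shifting a centered Gaussian lowers the mass of a symmetric interval, so $\E\phi(h+pZ)\le\erf(h^+/\sqrt2p)$ for each real $h$. Jensen's inequality now gives $\nu p_c\le\E s^+$.
\end{proof}

The rule thus needs errors, through the factor $1-m$, and presynaptic activity that resembles the target, through the factor $m$. The ceiling can be approached only if $m$ is near $1/2$ for most of the recent past.

For the remaining results we fix $\beta$ and $R$ and take the \emph{adiabatic limit}: $\tau_J\to\infty$ with $\gamma$ and the schedule fixed. Precisely, each assertion holds on any bounded time interval once $\tau_J$ is large enough. ``Eventually'' means after a time that does not depend on $\tau_J$. In this limit $\Delta$ tends to a constant. For constant noise the control parameter is
\[
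\lambda=D_nD_s/\tau_J=\gamma\Sigma^2 .
\]

\begin{theorem}[Constant noise]\label{th:const}
For each $\kappa\in(0,0.1]$ there are $D_0$, $L$ and $\gamma_0>0$ such that the following hold in the adiabatic limit, for $\gamma<\gamma_0$ and constant $D_n$.

(a) If $\lambda\ge4/\pi+\kappa$, then $|m|\le\sqrt\gamma$ and $\nu p_c\le\gamma^{-1/2}$ at all times.

(b) If $D_n\ge D_0$ and $\lambda\le4/\pi-\kappa$, then $m\ge3/4$ for $t\ge LD_n$. If also $\lambda\ge\kappa$, then at these times
\[
(1-\kappa)\sqrt{\lambda\ell/\gamma}\le\nu p_c\le(1+\kappa)\sqrt{\lambda\ell/\gamma}.
\]

(c) For every $D_n\ge D_0$, eventually $\nu p_c\le(1+\kappa)\sqrt{4\ell/(\pi\gamma)}$.

(d) If $0\le D_n<D_0$ and eventually $m\ge3/4$, then eventually $p_c\le L\ell$.
\end{theorem}

Part (b) proves the exponent $1/2$ of Ref.~\cite{KK} for $\lambda$ of order one, in the form $\nu p_c\simeq\sqrt{RD_n\ell}$. By (a) this growth ends abruptly at $\lambda=4/\pi$, and the best constant noise lies just below that value.

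The threshold comes from the input, which averages out of the stationary AMF theory. Let $\chi=\sqrt{2/\pi}/\Sigma$ be the susceptibility of a noisy neuron, and put
\[
S=\chi\,\E s,\qquad \mu=\gamma/\chi^2=\pi\lambda/2,\qquad \Phi(u)=\erf(\sqrt\pi\,u/2).
\]
At first the only reproducible activity is the response $\chi\eta$. The rule associates it with the target and builds a field $f=(1-e^{-\gamma t})/\mu$ along $\xi$. A related link between response and learning speed appears in Ref.~\cite{KK24}. While $m$ is small, Appendix~3 gives, with error bounds,
\[
\eps\dot m\simeq\Phi(Sm)-m+\chi f,\qquad \dot S=\chi m(1-m)-\gamma S .
\]
A stationary point with $m=O(\chi)$ requires $\mu^2S(1-S)=1$. For $\mu>2$ such a point exists and traps the network.

Once $S>1$, however, the memory sustains its own overlap and no longer needs the input. The noise can then be raised far beyond the threshold, provided that it does not outrun the margin.

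\begin{theorem}[Optimal ramp]\label{th:ramp}
Let $L_*$ be a sufficiently large absolute constant, and use the schedule
\begin{equation}
\sqrt{RD_n(t)}=\max\Big\{\gamma^{-1/2},\ \frac{1-e^{L_*-\gamma t}}{8\nu'\gamma}\Big\}.\label{eq:ramp}
\end{equation}
For each $\kappa>0$ there are $L$ and $\gamma_0>0$ such that, in the adiabatic limit, for $\gamma<\gamma_0$ and $t\ge L/\gamma$,
\[
\nu p_c\ge\frac{1-\kappa}{4\gamma},\qquad |m-\tfrac12|\le\kappa .
\]
\end{theorem}

Adjusting the difficulty of a task to hold the error rate fixed is a known way to speed up gradient learning of a classifier \cite{Wilson}. In the present network the training patterns are generated by the connections being learned. The main task of the proof is to show that differences between neurons do not grow through this loop. It turns out that the anti-Hebbian term $-x_ix_j$ damps them (Lemma~\ref{lem:lock}).

The simulations of Ref.~\cite{KK} measure robustness by running the perturbed network. For the memories above, the two measures agree to within five percent.

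\begin{proposition}
Take a network trained as in Theorem~\ref{th:ramp}, or as in Theorem~\ref{th:const}(b) with $\lambda\ge\kappa$. Freeze $J$, perturb it with $p=\varrho p_c$ for a fixed $\varrho>0$, and run Eq.~\eqref{eq:x} without noise from $x=\xi$. For small $\gamma$, the overlap stays above $0.95$ if $\varrho<0.95$ and falls below $0.95$ if $\varrho>1$.
\end{proposition}

In summary, the robustness obtainable from neural noise has a sharp ceiling of order $1/\gamma$. Constant noise misses it because the learned state cannot be reached at high noise, although the ramp shows that this state persists up to $\lambda$ of order $1/\gamma$. This distinguishes our threshold from that of Ref.~\cite{VR}, where the optimum itself becomes trivial. The overlap during training is also a poor guide to the quality of the memory, since the most robust memory is formed at $m\simeq1/2$.

The results have limits. Theorems~\ref{th:const} and \ref{th:ramp} are asymptotic, and the optimal noise levels lie well above the range $D_n\le1$ simulated in Ref.~\cite{KK}. The contribution $m^2D_n/\tau_J$ to the AMF diffusion constant vanishes in our limit, and only Theorem~\ref{th:ceiling} applies at a given $\tau_J$. For $D_n<D_0$ we have not proved that the target is reached, which is why Theorem~\ref{th:const}(d) assumes it. Sequential learning of several memories is not treated.

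\begin{thebibliography}{99}
\bibitem{GSW} E. Gardner, N. Stroud, and D. J. Wallace, J. Phys. A \textbf{22}, 2019 (1989).
\bibitem{WS} K. Y. M. Wong and D. Sherrington, J. Phys. A \textbf{23}, 4659 (1990).
\bibitem{Rubin} R. Rubin, L. F. Abbott, and H. Sompolinsky, arXiv:1705.01502.
\bibitem{BV} M. Benedetti and E. Ventura, arXiv:2302.13417.
\bibitem{BS} G. Basalyga and E. Salinas, arXiv:q-bio/0510036.
\bibitem{RO} D. V. Raman and T. O'Leary, eLife \textbf{10}, e62912 (2021).
\bibitem{VR} J. J. Vastola and K. Rajan, \emph{A theory of noisy linear recurrent neural network learning dynamics}, arXiv:2610.35785.
\bibitem{KK} T. Kurikawa and K. Kaneko, \emph{Fast neural noise stabilizes associative memory against slow synaptic noise}, arXiv:2611.00516.
\bibitem{KK24} T. Kurikawa and K. Kaneko, \emph{Fluctuation-learning relationship in neural networks}, arXiv:2409.13597.
\bibitem{Wilson} R. C. Wilson, A. Shenhav, M. Straccia, and J. D. Cohen, Nat. Commun. \textbf{10}, 4646 (2019).
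\bibitem{SCS} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{CA} D. G. Clark and L. F. Abbott, \emph{Theory of coupled neuronal-synaptic dynamics}, arXiv:2302.08985.
\bibitem{Bolt} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{YL} G. Yang and E. Littwin, \emph{Tensor Programs IVb}, arXiv:2308.01814.
\end{thebibliography}

\section*{End matter}

\subsection*{Appendix 1: Derivation of the Mean-Field Dynamics}

The limit is a dynamical mean-field theory of the type in Refs.~\cite{SCS,CA}. We justify it by Gaussian conditioning \cite{Bolt} and write it with operators, in the spirit of Ref.~\cite{YL}.

Replacing $x_i$ by $\xi_ix_i$ and $J_{ij}$ by $\xi_i\xi_jJ_{ij}$ makes the target the all-ones vector and the input $b_i=\xi_i\eta_i$. Write $x=y+z$, where $\eps\dot z=-z+\sqrt{2\eps D_n}\,\zeta$ and $z(0)=0$. Then $|y|\le1$.

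Take a probability space generated by a uniform sign $b$, one such process $z$, and a sequence of standard Gaussians, all independent. Let $H$ be its $L^2$ space and $\mathcal G\subset H$ the closed span of the sequence. Since $H$ is separable, there is a linear isometry from $L^2(\mathbb R)\otimes H$ into $\mathcal G$. Let $W(t)\psi$ be the image of $\sqrt{2\gamma R}\,e^{-\gamma(t-\cdot)}1_{(-\infty,t]}\otimes\psi$. Then
\[
\langle W(t)\psi,W(t')\psi'\rangle=Re^{-\gamma|t-t'|}\langle\psi,\psi'\rangle .
\]
For $\psi,\psi'\in H$, let $\psi\otimes\psi'$ denote the operator $\psi\langle\psi',\cdot\rangle$. The mean-field equations are
\begin{equation}
\eps\dot y=-y+\phi(b+Wx+Ax),\qquad A=\I[(1-x)\otimes x],\qquad x=y+z,\quad y(0)=0.\label{eq:mf}
\end{equation}
They form a locally Lipschitz differential equation for $y\in H$ and the Hilbert--Schmidt operator $A$. The bound $|y|\le1$ gives a unique global solution.

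\begin{lemma}\label{lem:mf}
At each fixed time, as $N\to\infty$, the overlap converges in probability to $m=\E y$. The empirical distribution of the $s_i$ converges weakly, in probability, to the law of $s=b+W1+A1$. This is Eq.~\eqref{eq:s} with $g_0=W1$.
\end{lemma}

\begin{proof}
Give $\mathbb R^N$ the inner product $N^{-1}\sum_i\psi_i\psi_i'$. Let $W_N$ be the stationary Ornstein--Uhlenbeck matrix with rate $\gamma$ that has the same initial value and noise as $J$, completed by an independent diagonal. Standard Gaussian bounds give the following on $[0,T]$, with probability tending to one: $\|W_N\|_{\rm op}$ and $\|z\|$ are bounded, $\max_i|z_i|\le\ln N$, the diagonal entries are at most $N^{-1/3}$ in size, and each squared Euclidean row length of $W_N$ is within $N^{-1/3}$ of $R$.

Let $A_N=J-W_N$. Off the diagonal, its $i$th row has derivative equal to the Hebbian row minus $\gamma(A_N)_i+\alpha(R_i-R)J_i$. The Hebbian row has Euclidean length $O(N^{-1/3})$. While the length $|(A_N)_i|$ is at most one, $|R_i-R|\le C(N^{-1/3}+|(A_N)_i|)$. Gronwall's inequality gives $\max_i|R_i-R|=O(N^{-1/3})$. Hence $(y,A_N)$ obeys Eq.~\eqref{eq:mf} on $\mathbb R^N$, up to an error in $A_N$ that vanishes in operator norm.

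The increments of $W_N$ and $z$ have expected norm $O(|t-t'|^{1/2})$, uniformly in $N$. By Gronwall's inequality again, the finite and limiting systems are approximated by their Euler schemes, with errors that vanish with the step uniformly in large $N$. It suffices to compare the schemes.

The finitely many matrices $W_N(t_k)$ are fixed linear combinations of the blocks of one matrix with independent Gaussian entries. The scheme applies this matrix, and never its transpose, to vectors determined by $b$, $z$ and earlier outputs. Orthonormalize these vectors successively, dropping any residual whose norm tends to zero; this causes a vanishing error. By rotation invariance, the images of the orthonormal vectors are independent standard Gaussian vectors, independent of $b$ and $z$. By induction, each vector in the scheme is, up to a vanishing error, a fixed Lipschitz function applied coordinatewise to these data. The law of large numbers gives convergence of all inner products and empirical laws to those of the scheme in $H$.
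\end{proof}

The same proof covers a later recall phase with the frozen matrix $J+\Delta J$. There the field $\Delta Jx$ becomes a centered Gaussian of variance $p^2\|x\|^2$.

\subsection*{Appendix 2: Adiabatic Elimination of the Neural Noise}

Fix $\gamma$, the schedule and a horizon $T$. We write $\oeps$ for terms whose norm tends to zero with $\eps$, uniformly on $[0,T]$. Operators carry the Hilbert--Schmidt norm. A quantity is \emph{slow} if it is Lipschitz in time uniformly in $\eps$; for example, $A$ is slow. Put $\delta=\sqrt\eps$ and $g=Wx$. For $t\le\delta$ we have $A=\oeps$, and so $m=\oeps$ because $b+g$ is symmetric.

Let $\mathcal F_t$ be generated by $b$ and by $z,g$ up to time $t$. The term $Ax$ integrates past values of $1-x$ against a deterministic kernel. Hence $y$ solves a pathwise Volterra equation and is adapted. For $t\ge\delta$, put $\Pi=\E[\,\cdot\,|\mathcal F_{t-\delta}]$ and define $u=\Pi y$ on the \emph{window} $[t-\delta/2,t]$. On the window, $\Pi z=\oeps$ and $\|z\|^2=D_n(t)+\oeps$. Since $A(t-\delta)=\Pi A(t-\delta)\Pi$, we also have there
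\begin{equation}
Ax=A(t)y+\oeps=A(t)u+\oeps=A(t-\delta)u+\oeps .\label{eq:freeze}
\end{equation}
Inside $\I[\cdot]$, $u$ denotes at each time the end value of that time's window, and zero before time $\delta$. Let $F_\sigma(h)=\E\phi(h+\sigma Z)$ for real $h$.

\begin{lemma}\label{lem:ad}
(i) $A=\I[(1-y)\otimes y]+\oeps=\I[(1-u)\otimes u]+\oeps$.

(ii) On the window of $t$,
\[
\eps\dot u=-u+F_\sigma\big(b+\bar g+A(t)u\big)+\oeps ,
\]
where $\bar g$ is centered, $\|\bar g\|\le\sqrt R\,\|u\|$, and $\sigma$ is a deterministic function of time with $|\sigma-\Sigma(t)|\le\sqrt R+\oeps$.
\end{lemma}

\begin{proof}
(i) At time $t$, the operator $(1-x)\otimes x-(1-\Pi x)\otimes\Pi x$ is orthogonal to $\psi\otimes\psi'$ for all $\mathcal F_{t-\delta}$-measurable $\psi,\psi'$. These operators are therefore orthogonal at times more than $\delta$ apart, and their weighted integral has squared norm $O(\delta)$. The same argument applies to $y$, and $\Pi x=u+\oeps$.

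(ii) On $\mathcal G$, $\Pi$ is the orthogonal projection onto the span of the values of $g$ up to time $t-\delta$. So $g-\Pi g$ is Gaussian and independent of $\mathcal F_{t-\delta}$; let $\sigma^2$ be its variance. The vector $W(x-\Pi x)$ is orthogonal to that span and to $W\Pi x$. Hence $\Pi g=\bar g+\oeps$ with $\bar g=\Pi Wu$, and
\[
\sqrt R\,\|x-\Pi x\|\le\sigma\le\sqrt R\,\|x\| .
\]
Both norms are within $1+\oeps$ of $\sqrt{D_n(t)}$. Now apply $\Pi$ to Eq.~\eqref{eq:mf} and use Eq.~\eqref{eq:freeze}.
\end{proof}

Let $P$ be the projection that removes the mean. Decompose
\[
u=m+v,\qquad A=\bar s\,1\otimes1+1\otimes a+c\otimes1+B,
\]
with $v,a,c$ centered and $B=PAP$. Then $\bar s=\E s$, and exactly
\begin{equation}
\dot{\bar s}=m(1-m)-\gamma\bar s,\qquad \dot c=-m(x-m)-\gamma c .\label{eq:exact}
\end{equation}
By Lemma~\ref{lem:ad}, up to $\oeps$,
\begin{gather}
a=\I[(1-m)v],\qquad c=-\I[mv],\qquad B=-\I[v\otimes v],\label{eq:blocks}\\
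\eps\dot m=-m+\E F_\sigma(k+w),\qquad \eps\dot v=-v+PF_\sigma(k+w),\label{eq:fast}
\end{gather}
where
\[
k=\bar sm+\langle a,v\rangle,\qquad w=mc+e,\qquad e=b+\bar g+Bv .
\]
Equation~\eqref{eq:fast} holds on each window, with the slow variables frozen at its end. On the second half of any final segment of length comparable to $\delta$, it expresses $m$ and $v$, up to $\oeps$, as weighted averages of the forcing over that segment. We use this a bounded number of times, halving the window each time without further comment.

Since $F_\sigma'$ is twice the density of $\sigma Z+\Theta$, for small $\chi=\sqrt{2/\pi}/\Sigma$ we have, uniformly in $h$,
\begin{equation}
0\le F_\sigma'\le2\chi,\quad F_\sigma'(h)=\chi\Phi'(\chi h)+O(\chi^2),\quad F_\sigma(h)=\Phi(\chi h)+O(\chi\min\{1,\chi|h|\}).\label{eq:F}
\end{equation}
We shall argue by continuity under the provisional bounds
\begin{equation}
\|B\|\le\chi^{-1/5},\qquad\|c\|\le\chi^{-3/5}.\label{eq:boot}
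\end{equation}
Because $\|PF_\sigma(k+w)\|\le2\chi\|w\|$ and $\|u\|\le1$, they give $\|v\|\le C\chi^{2/5}$ and so $\|Bv\|\le1$. A second use of Eq.~\eqref{eq:fast} then gives
\begin{equation}
\|e\|\le C,\qquad\|v\|\le C\chi\,(1+\hat m\|c\|),\label{eq:v}
\end{equation}
where $\hat m$ is the maximum of $|m|$ on the window and $C$ depends only on $R$.

Finally, $\|s-\bar s\|\le\|c\|+\sqrt{1+R}$. If $\bar s\to\infty$ and $\|c\|=o(\bar s)$, then $(s+\Theta)/\bar s\to1$ in probability, so $\E\phi(s+pZ)-\erf(\bar s/\sqrt2p)\to0$ uniformly in $p$. In that case
\begin{equation}
\nu p_c=(1+o(1))\,\bar s .\label{eq:pc}
\end{equation}
Here and below, $o(1)$ refers to $\gamma\to0$.

\subsection*{Appendix 3: Onset of Learning}

Let the noise be constant, and put
\[
M=m/\chi,\qquad U=\chi\,\I[|m|],\qquad f=\chi^2\I[1]\le\min\{1/\mu,\chi^2t\}.
\]
We consider times at which $f\le\Lambda$, for a constant $\Lambda\ge1$. Parameters are chosen in this order: $\kappa$, $\Lambda$, a small $\rho>0$, a small upper bound on $\chi$, and finally $\eps$. In this appendix, constants may depend on $\beta,R,\Lambda$ but not on $\rho$. Let $t_1$ be the first time at which $|m|=\rho$ or $U=4$. Until then $|S|\le(1+\rho)U\le5$.

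\begin{lemma}\label{lem:onset}
On $[\delta,t_1]$ we have $\|v\|\le C\chi$, $\|c\|+\|B\|\le C$, $\|a\|\le C/\chi$, and
\begin{equation}
\eps\dot m=\Phi(Sm)-m+\chi\,[f+O(\rho)].\label{eq:onset}
\end{equation}
\end{lemma}

\begin{proof}
Assume Eq.~\eqref{eq:boot}, and let $V$ be the supremum of $\|v\|/\chi$ so far. Equation~\eqref{eq:blocks} gives $\|c\|\le4V+\oeps$. Then Eq.~\eqref{eq:v} gives $V\le C(1+\rho V)$, so $V\le C$. The bounds on $c$, $B$ and $a$ follow from Eq.~\eqref{eq:blocks}, and Eq.~\eqref{eq:boot} persists.

Consequently $\|w-b\|=O(\rho)$ and $\chi k=O(\rho)$. By Eq.~\eqref{eq:F},
\[
F_\sigma(k+w)=\Phi(\chi k)+\chi b+O(\chi\rho)\quad\text{in }H.
\]
Hence $v=\chi b+O(\chi\rho)$, $a=(f/\chi)b+O(\rho/\chi)$ and $\langle a,v\rangle=f+O(\rho)$. Taking the mean of the last display proves Eq.~\eqref{eq:onset}.
\end{proof}

If $|M|\le1$ up to some time, then $U\le f$. At $|M|=1$, Eq.~\eqref{eq:onset} therefore gives
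\begin{equation}
\eps\,\frac{d|M|}{dt}\le-1+2f+O(\rho).\label{eq:trap}
\end{equation}

\emph{Proof of Theorem~\ref{th:const}(a).} Here $f\le1/\mu\le1/(2+\kappa)$, so the right side of Eq.~\eqref{eq:trap} is negative. Thus $|m|\le\chi\le\sqrt{\gamma/2}$ at all times. Theorem~\ref{th:ceiling} gives $\nu p_c\le\chi/\gamma+\Delta\le\gamma^{-1/2}$. \qed

\emph{The state at $t_1$.} Let $\mu\le3$ and $t_a=1/(4\chi^2)$. By Eq.~\eqref{eq:trap}, $|M|\le1$ and $U\le1/4$ up to $t_a$. After $t_a/2$ we have $f\ge(1-e^{-3/8})/3>1/10$, so the bracket in Eq.~\eqref{eq:onset} exceeds $1/20$. On $[t_a/2,t_a]$, where $|S|<1$, it follows that $\eps\dot M\ge1/20$ whenever $M\le0$. So $m(t_a)>0$. Moreover $m$ stays positive until $t_1$, because $\dot m>0$ at $m=0$. Hence $S\ge(1-\rho)U-1/2$.

If $U$ reached $4$, the slow variable $S$ would exceed $2$ on a preceding interval of length independent of $\eps$. There $\Phi(Sm)\ge m$ and $\eps\dot M\ge1/20$, so $m$ would reach $\rho$ first. Therefore, if $t_1$ occurs, then $m(t_1)=\rho$ and $\dot m(t_1)\ge0$, which gives $\Phi(S\rho)\ge\rho-C\chi$. The function $\Psi(m)=\Phi^{-1}(m)/m$ increases strictly from $1$ to $\infty$ on $(0,1)$. For small $\chi$ we conclude that
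\begin{equation}
m(t_1)=\rho,\qquad S(t_1)\ge\Psi(0.9\rho).\label{eq:exit}
\end{equation}

\emph{Escape below the threshold.} Let $\mu\le2-\kappa$ and $\iota=\kappa/20$. There is $L_0(\kappa)\ge1$ such that $f\ge1/2$ for $\chi^2t\ge L_0$. At such times before $t_1$, whenever $M\le\mu S+\iota$, Eq.~\eqref{eq:onset} gives
\[
\eps\dot M\ge\tfrac12-(1-S)M-O(\rho)\ge\tfrac12-\tfrac\mu4-2\iota-O(\rho)\ge\kappa/10 .
\]
We used $M>0$, $S\ge-1/2$ and $S(1-S)\le1/4$. Since $S$ is slow, $M$ exceeds $\mu S+\iota$ after a time $O(\eps)$ and stays above it. Then
\[
\dot S=\chi^2[M(1-m)-\mu S]\ge\chi^2\iota/2 .
\]
As $-1/2\le S\le5$, we obtain
\begin{equation}
t_1\le L_1/\chi^2,\qquad L_1=L_0+12/\iota .\label{eq:t1}
\end{equation}
The constant $L_1$ depends only on $\kappa$, so we may take $\Lambda\ge L_1+2$ from the start.

\subsection*{Appendix 4: Dependence of $m$ and $p_c$ on the Noise Schedule}

Suppose that the noise is constant up to $t_1$, with $\mu\le3$, and never smaller afterwards. The symbols $\chi$, $\mu$ and $f$ refer to the initial noise, while $S=\sqrt{2/\pi}\,\bar s/\Sigma(t)$. The bounds $F_\sigma'\le2\chi$ and \eqref{eq:v} remain valid. Constants may now depend on $\rho$.

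\begin{lemma}\label{lem:lock}
After $t_1$, for as long as $f\le\Lambda$ and $S\ge\Psi(3\rho/4)$, we have $m\ge\rho/2$ and
\[
\|c\|\le C\chi^{-1/2},\quad\|B\|\le C,\quad\|a\|\le C/\chi,\quad\|k+w-\bar sm\|\le C\chi^{-1/2}.
\]
After $t_1+\delta$ we also have $m=\Psi^{-1}(S)+O(\chi^{1/2})$.
\end{lemma}

\begin{proof}
Assume Eq.~\eqref{eq:boot} and $m\ge\rho/2$. On $[t_1,t_1+\delta]$ the slow variables change by $\oeps$. On later windows put $n=PF_\sigma(k+w)$. Since $0\le F_\sigma'\le2\chi$, writing the covariance with two independent copies gives $\langle n,w\rangle\ge\|n\|^2/(2\chi)$. With $w=mc+e$ and $\|e\|\le C$, this yields
\[
m\langle n,c\rangle\ge\frac{\|n\|^2}{2\chi}-C\|n\|\ge\frac{\|n\|^2}{4\chi}-C\chi .
\]
Because $\rho/2\le m\le1$, we may delete the factor $m$ after enlarging $C$. Up to $\oeps$, $v$ is an average of $n$ over the window, so by convexity $\langle v,c\rangle\ge\|v\|^2/(4\chi)-C\chi$. Also $\langle x,c\rangle=\langle v,c\rangle+\oeps$, because $c$ is slow, adapted and centered. Equation~\eqref{eq:exact} now gives
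\[
\frac d{dt}\|c\|^2+\gamma\|c\|^2+\frac\rho{4\chi}\|v\|^2\le C\chi .
\]
Integrate this, using Lemma~\ref{lem:onset} up to $t_1$ and $\I[1]\le\Lambda/\chi^2$. We obtain $\|c\|^2\le C/\chi$ and $\I[\|v\|^2]\le C$. Equation~\eqref{eq:blocks} and the Cauchy--Schwarz inequality give $\|B\|\le C$ and $\|a\|\le C/\chi$. Thus Eq.~\eqref{eq:boot} persists. Equation~\eqref{eq:v} gives $\|v\|\le C\chi^{1/2}$, and the bound on $k+w-\bar sm$ follows.

By Eqs.~\eqref{eq:fast} and \eqref{eq:F},
\[
\eps\dot m=\Phi(Sm)-m+O(\chi^{1/2}).
\]
The function $\Phi(Sm)-m$ is concave on $[0,1]$, vanishes at $\Psi^{-1}(S)$, and is at least $1/C$ at $m=\rho/2$. So $m\ge\rho/2$ persists. By concavity, on $[\rho/2,1]$ this function points toward $\Psi^{-1}(S)$ and has size at least $|m-\Psi^{-1}(S)|/C$. Since $\Psi^{-1}(S)$ is slow, the last claim follows.
\end{proof}

\emph{Growth at constant noise.} Fix $K>5$. For $\Psi(3\rho/4)\le S\le K$ and small $\chi$, Lemma~\ref{lem:lock} gives $\dot S=\chi m(1-m)-\mu\chi^2S\ge\chi/C_K$ after $t_1+\delta$. By Eq.~\eqref{eq:exit}, the condition on $S$ in the lemma therefore never fails while $f\le\Lambda$. The variable $S$ reaches $K$ at a time
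\begin{equation}
t_2\le t_1+\chi^{-2},\label{eq:t2}
\end{equation}
and stays above $K$ while $f\le\Lambda$.

\emph{The margin at constant noise.} Fix $\lambda_0>0$ and let $\lambda_0\le\lambda\le4/\pi+0.1$. With $\Lambda\ge1/\lambda_0$, the condition $f\le\Lambda$ holds forever. Put $s_*=\Sigma\sqrt\ell$. Then $\chi$ is of order $\sqrt\gamma$, and $\gamma s_*$ is of order $\chi\sqrt\ell$. After $t_1$, Chebyshev's inequality gives
\[
\Prob(|k+w-\bar sm|>\Sigma)\le C\chi .
\]
For fixed $\theta>0$, the Gaussian tail gives $1-F_\sigma(\theta s_*\pm\Sigma)=\gamma^{\theta^2/2+o(1)}$; the contribution of $\Theta$ is controlled by $\Prob(|\Theta|>\Sigma)\le2e^{-2\beta\Sigma}$.

Fix a small $\iota>0$. If $\bar s\ge(1+\iota)s_*$, then $m=1-o(1)$ by Lemma~\ref{lem:lock}, so $\bar sm\ge(1+\iota/2)s_*$. Equation~\eqref{eq:fast} then gives $1-m\le C\chi$, and so $\dot{\bar s}<0$. If $\bar s\le(1-\iota)s_*$ and $t\ge t_1+\delta$, it gives $1-m\ge\gamma^{(1-\iota)^2/2+o(1)}$, and so $\dot{\bar s}\ge\gamma s_*$. Since $S\le5$ before $t_1$, we conclude that
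\begin{equation}
\bar s\le(1+\iota)s_*\ \text{ at all times},\qquad\bar s\ge(1-\iota)s_*\ \text{ for }t\ge t_1+2/\gamma .\label{eq:margin}
\end{equation}
The first bound holds whether or not $t_1$ occurs. Together with Eqs.~\eqref{eq:pc} and \eqref{eq:t1}, this proves Theorem~\ref{th:const}(b) for $\lambda\ge\kappa$.

\emph{Proof of Theorem~\ref{th:ramp}.} Initially $\lambda=1<4/\pi-0.1$, and $f\le2/\pi$ at all times. Let $s_0(t)=(1-e^{L_*-\gamma t})/(4\gamma)$, so that $\dot s_0=1/4-\gamma s_0$. Since $\Psi(1/2)=2\nu'\sqrt{2/\pi}$, on the rising part of Eq.~\eqref{eq:ramp} we have
\[
S=\Psi(1/2)\,\bar s/s_0 .
\]
By Eqs.~\eqref{eq:t1} and \eqref{eq:t2}, a large absolute $L_*$ ensures that $S>\Psi(1/2)$, and so $\bar s>s_0$, when the rise begins.

Fix a small $\iota>0$. At a first time with $\bar s=(1-\iota)s_0$, Lemma~\ref{lem:lock} would give $m=1/2+O(\iota+\chi^{1/2})$. Then
\[
\frac d{dt}\big[\bar s-(1-\iota)s_0\big]=\frac\iota4-\Big(m-\frac12\Big)^2>0,
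\]
which is impossible. So $\bar s>(1-\iota)s_0$ throughout the rise, and Lemma~\ref{lem:lock} remains in force. Equation~\eqref{eq:exact} also gives $\bar s\le1/(4\gamma)$. For $\gamma t\ge L_*+\ln(1/\iota)$ we therefore have $4\gamma\bar s=1-O(\iota)$ and $m=1/2+O(\iota+\chi^{1/2})$. Since $\|c\|=O(\gamma^{-1/4})$, Eq.~\eqref{eq:pc} completes the proof. \qed

\emph{Proof of the Proposition.} In both cases Lemma~\ref{lem:lock} gives $\|A-\bar s\,1\otimes1\|\le C/\chi=o(\bar s)$. By the remark after Lemma~\ref{lem:mf}, the recall field is $\bar sm+p\|x\|Z+r$, with $Z$ standard Gaussian and $\|r\|=o(\bar s)$. The density of $Z$ is bounded, so while $m\ge0.9$,
\[
\eps\dot m=-m+\erf\Big(\frac{\nu m}{\sqrt2\,\varrho\|x\|}\Big)+o(1),\qquad m\le\|x\|\le1 .
\]
For $\varrho<0.95$ the right side is positive at $m=0.95$. For $\varrho>1$ it is negative and bounded away from zero on $m\ge0.95$. \qed

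\subsection*{Appendix 5: Weak Neural Noise}

For small $\lambda$ the condition $f\le\Lambda$ eventually fails, and we compare neurons one at a time. Let the noise be constant, and suppose that $m\ge3/4$ on an interval $[t_2,t]$. Write $A(t_2)=s_2\,1\otimes1+A'$ with $s_2\ge0$, and define the accumulated error $q$ by
\[
\dot q=1-y-\gamma q,\qquad q(t_2)=s_2 .
\]
It is nonnegative, adapted and slow. If $|\psi|\le1$ and $\E\psi\ge3/4$, then $(1-\psi)(1-y)\ge0$ gives $1/2\le\langle y,\psi\rangle\le1$ on $[t_2,t]$. By Lemma~\ref{lem:ad}(i), almost surely,
\begin{equation}
q/2\le A(t)\psi-r\le q\qquad\text{for some $r$ with }\|r\|\le e^{-\gamma(t-t_2)}\|A'\|+\oeps .\label{eq:sandwich}
\end{equation}

\emph{End of the proof of Theorem~\ref{th:const}(b).} Take $t_2$ from Eq.~\eqref{eq:t2}, with $K$ large, and $s_2=K/\chi$. By Eq.~\eqref{eq:t1}, $t_2\le(L_1+1)/\chi^2\le LD_n$. Lemma~\ref{lem:lock} gives $m>0.9$ near $t_2$ and $\|A'\|\le C/\chi$, with $C$ independent of $K$.

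While $m\ge3/4$, apply Eq.~\eqref{eq:sandwich} with $\psi=u$. The argument of $F_\sigma$ in Lemma~\ref{lem:ad} then lies in $[q/2-s_2/8,\ q+s_2/8]$, except on an event of probability at most $\vartheta=C/K^2$. Choose $D_0$ so large that $1-F_\sigma(2s_2)\ge2K\chi\ge\gamma s_2$. The variable $Y=(s_2-q)^+$ lies in $[0,s_2]$ and is slow and adapted, so $\E[Yy]=\E[Yu]+\oeps$. Up to $\oeps$, $1-u$ is a window average of $1-F_\sigma$, which is at least $\gamma s_2$ on $\{Y>0\}$ outside the exceptional event. Hence
\[
\tfrac12\tfrac d{dt}\E Y^2=-\gamma\E Y^2+\E\big[Y\{\gamma s_2-(1-y)\}\big]\le-\gamma\E Y^2+\gamma\vartheta s_2^2+\oeps .
\]
Thus $\E Y^2\le\vartheta s_2^2+\oeps$ and $\Prob(q<s_2/2)\le4\vartheta+\oeps$. The argument of $F_\sigma$ is therefore at least $s_2/8$ with probability at least $1-5\vartheta-\oeps$, and
\[
\eps\dot m\ge-m+\Phi(K/8)-10\vartheta-C\chi\ge-m+0.9 .
\]
So $m$ never falls to $3/4$. \qed

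\emph{Proof of Theorem~\ref{th:const}(d).} Let $D_n\ge0$ be any constant for which $m\ge3/4$ after some time $t_2$. We show that eventually
\begin{equation}
\nu p_c\le C(\Sigma\sqrt\ell+\ell),\label{eq:weak}
\end{equation}
with $C$ depending only on $\beta$ and $R$. This implies (d).

Take $s_2=0$. Lemma~\ref{lem:ad}(i) gives $\|A'\|\le2/\gamma+\oeps$. By Eqs.~\eqref{eq:freeze} and \eqref{eq:sandwich}, for $t\ge t_2+3\ell/\gamma$ the field $h=b+g+Ax$ satisfies $h\ge q(t)/2-1+g+r$ on the window, with $\|r\|\le3\gamma^2$. The Gaussian $g$ has standard deviation at most $\Sigma+\sqrt R$. Hence $Q=C(\Sigma\sqrt\ell+\ell)$, with $C$ large, satisfies
\[
\|1-\phi(Q/2-1+g)\|+\beta\|r\|\le\gamma .
\]
Up to $\oeps$, $1-y$ is a window average of $1-\phi(h)$. For $Y=(q-Q)^+$ this gives
\[
\tfrac12\tfrac d{dt}\|Y\|^2\le\gamma\|Y\|-\gamma\|Y\|^2+\oeps .
\]
Since $q\le2/\gamma$, eventually $\|Y\|\le2$ and $\E q\le Q+2$. Finally $\I[m^+(1-m)]\le\E q+1$ at these times, and Theorem~\ref{th:ceiling} gives Eq.~\eqref{eq:weak}. \qed

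\emph{Proof of Theorem~\ref{th:const}(c).} Choose $\lambda_0<1$ so that the right side of Eq.~\eqref{eq:weak} is at most $\sqrt{\ell/\gamma}$ for $\lambda\le\lambda_0$ and small $\gamma$. In that range, (b) supplies the hypothesis of Eq.~\eqref{eq:weak}. For $\lambda_0\le\lambda\le4/\pi+\kappa$, use the first bound in Eq.~\eqref{eq:margin}, with $\iota=\kappa/4$, together with
\[
\nu p_c\le\E s^+\le\bar s^{\,+}+\|c\|+\sqrt{1+R},\qquad\|c\|=o(s_*).
\]
For larger $\lambda$, use (a). \qed

\end{document}
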